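\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TER}{\operatorname{TER}}
\newcommand{\SER}{\operatorname{SER}}
\newcommand{\el}{\epsilon_{\mathrm{learning}}}

\title{A Short Proof of the Benefit and Limitation\\ of Masked Diffusion Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion models write many tokens at once, at the price of ignoring the dependence among them. Feng et al.\ (2025) proved that, for $n$-gram languages, a number of steps independent of the sequence length nevertheless gives nearly optimal perplexity. Later work strengthened this theorem by deriving exact formulas for the cost of parallel sampling and then estimating them. We give a proof in three inequalities that needs no such formula. Shifting one token's reveal time by one of the $N$ steps changes its distribution by only $1/N$. After the shift, the token sees all the other tokens of its own step, and the chain rule for entropy finishes the argument. The proof covers every language and every length, and gives the optimal rate $1/N$. We also give short proofs of the two accompanying theorems on sequence error rate.
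\end{abstract}

\section{Introduction}

Masked diffusion models (MDMs) generate text by filling in a blank sequence over several steps \citep{austin,sahoo,shi}. Each step costs one network evaluation and may fill many positions. Tokens filled in the same step are drawn independently, so using fewer steps introduces error even when the network is perfect.

\citet{feng} showed that the number of steps needed depends on how this error is measured. Their main theorem concerns perplexity, which they call the \emph{token error rate} (TER). For an $n$-gram language over a vocabulary $\V$ and a large enough length $L$, it states that $O((n-1)/\epsilon^n)$ steps bring the log-perplexity within $\el+4\epsilon\log|\V|$ of the optimum, where $\el$ is the error of the network. In contrast, a small \emph{sequence error rate} (SER) can require a number of steps linear in $L$.

This paper gives a direct proof of the TER theorem. Let $X$ be a sequence drawn from the language, $p$ the output distribution of the MDM, and $T_i$ the step at which position $i$ is revealed. Under the linear schedule, the $T_i$ are independent and uniform on $\{1,\dots,N\}$. The whole argument is
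\begin{align*}
\E[-\log p(X)]-L\el
&\le \sum_i \E_T\, H(X_i\mid X_j: T_j<T_i) &&\text{(Jensen)}\\
&\le \sum_i \E_T\, H(X_i\mid X_j: T_j\le T_i,\ j\ne i)+\frac LN\log|\V| &&\text{(shift)}\\
&\le H(X)+\frac LN\log|\V|. &&\text{(chain rule)}
\end{align*}
The second line replaces ``$<$'' by ``$\le$''. This is cheap because $T_i-1$ and $T_i$ have the same distribution apart from a mass of $1/N$. The resulting bound is already known, as Section~\ref{sec:related} explains. Our contribution is the proof.

The positive SER theorem of Feng et al.\ follows from the same argument. For their negative SER theorem we keep their idea and simplify the example to a bigram language.

\section{Related Work}\label{sec:related}

\textbf{Bounds for $n$-Gram Languages.}
The proof of \citet{feng} uses runs of $n-1$ revealed tokens to cut the sequence into conditionally independent intervals. It then counts simultaneous reveals within an interval, using Chernoff bounds, a three-case estimate and a tailored schedule. We retain only its opening move, Jensen's inequality over the reveal times, which is the usual variational bound for MDMs.

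\textbf{Bounds for General Languages.}
\citet{licai} obtained the rate $O(\log|\V|/N)$ for all languages, for a sampler with prescribed batch sizes, by a recursion on the batch size. \citet{lavenant} and \citet{chen} simplified this by expressing the error of a uniformly random order exactly through an averaged information profile. In the sampler of Feng et al., positions are revealed independently and the batch sizes are random. Samplers of this type are analyzed by \citet{dmitriev} through continuous-time Markov chains, and by \citet{wainwright} and \citet{secchi} through integral representations. The bounds in our Theorem~\ref{thm:ter} and Lemma~\ref{lem:general} are contained in Proposition~2 of \citet{secchi} and in Section~4.1 of \citet{amin}.

\textbf{The Closest Proof.}
The simplest earlier route we know is that of \citet{amin}. They introduce the profile $h(a)=\sum_i\E_A H(X_i\mid X_A)$ for $a\in[0,1]$, where $A$ contains each position other than $i$ independently with probability $a$. They identify the variational bound with a left Riemann sum of $h$ plus the learning error. They then establish the area identity $H(X)=\int_0^1h(a)\,da$, show that $h$ is nonincreasing, and bound the difference between the sum and the integral.

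In their terms, the sum in our second line is the \emph{right} Riemann sum. Our observation is that its comparison with $H(X)$ holds before any averaging: for each fixed $T$, it is the chain rule in the order that the sampler itself uses. The profile, its monotonicity, the area identity and the estimate of the integral can therefore all be dropped. So can the exchangeability of the positions (see the remark after Lemma~\ref{lem:general}).

\textbf{Entropy Arguments.}
The tools we use are classical. Averaging a difference of consecutive conditional entropies over a uniform index is the device behind the pinning lemma \citep{montanari,raghavendra}, which \citet{anari} applied to parallel sampling. For a single step, our chain-rule inequality reduces to the inequality $\sum_iH(X_i\mid X_j:j\ne i)\le H(X)$ of \citet{han}.

\section{Masked Diffusion Language Model}\label{sec:mdm}

We use the model of \citet{feng}. A language is a distribution $q$ on $\V^L$, where $\V$ is finite. For a set $S$ of positions, $x_S$ denotes the tokens of $x$ at those positions.

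\textbf{Forward process.}
A masking schedule is a nonincreasing function $\alpha_t$ on $[0,1]$ with $\alpha_0=1$ and $\alpha_1=0$. At time $t$, each token of $X\sim q$ is independently visible with probability $\alpha_t$ and masked otherwise.

\textbf{Reverse process.}
Masking ignores token values. Hence, given visible tokens $x_S$, the true distribution of a masked token $i$ is $q(x_i\mid x_S)$. The reverse model supplies an estimate $p_\theta(x_i\mid x_S)$. This estimate may also depend on the time, which we omit from the notation.

\textbf{Inference.}
Put $t_k=1-k/N$ and $w_k=\alpha_{t_k}-\alpha_{t_{k-1}}$. The sampler starts with all positions masked. In step $k=1,\dots,N$, it selects each masked position independently with probability $w_k/(1-\alpha_{t_{k-1}})$. It fills the selected positions independently from $p_\theta$, given the tokens of the earlier steps.

Let $T_i$ be the step that fills position $i$. The selections ignore token values, so $T=(T_1,\dots,T_L)$ can be drawn in advance. A position is still masked after step $k$ with probability $1-\alpha_{t_k}$, as in the forward process. Thus the $T_i$ are independent with $\Pr(T_i=k)=w_k$. Writing
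\[
S_i(k)=\{j\ne i: T_j\le k\},\qquad k=0,\dots,N,
\]
the output distribution is
\begin{equation}\label{eq:output}
p(x)=\E_T\prod_{i=1}^L p_\theta\bigl(x_i\mid x_{S_i(T_i-1)}\bigr).
\end{equation}
The \emph{linear schedule} $\alpha_t=1-t$ makes each $T_i$ uniform on $\{1,\dots,N\}$.

\section{Theoretical Analysis}

The statements in this section carry the same numbers as their counterparts in \citet{feng}.

\subsection{Notations and Problem Setting}

Logarithms are in base $2$, $H$ denotes entropy, and $I$ denotes mutual information. Throughout, $X\sim q$ is independent of $T$. In an $n$-gram language, each token depends on the past only through the previous $n-1$ tokens. In a hidden Markov model (HMM), the tokens are emitted from the states of a finite Markov chain. Our upper bounds assume neither structure.

\textbf{Token Error Rate.} This is the perplexity of $p$ on the language:
\[
\log\TER(p)=\frac1L\,\E[-\log p(X)].
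\]
Its minimum is $\log\TER(q)=H(X)/L$.

\textbf{Sequence Error Rate.} This is the probability of an output that the language forbids:
\[
\SER(p)=1-\sum_{x:\,q(x)>0}p(x).
\]

\subsection{MDMs Reach Low TER in Few Steps on Every Language}

The only hypothesis is the one that Feng et al.\ place on the reverse model.

\begin{assumption}[Small Learning Error]\label{ass}
At every time, for every visible part $x_S$ that the forward process can produce and every $i\notin S$,
\[
\KL\bigl(q(x_i\mid x_S)\,\|\,p_\theta(x_i\mid x_S)\bigr)<\el .
\]
\end{assumption}

\begin{theorem}[TER Bound for Every Language]\label{thm:ter}
Let $q$ be any distribution on $\V^L$, and let Assumption~\ref{ass} hold. With the linear schedule and any number $N\ge1$ of steps,
\begin{equation}\label{eq:main}
\log\TER(p)\le\log\TER(q)+\el+\frac{\log|\V|}{N}.
\end{equation}
In particular, for every $\epsilon>0$ and every $N\ge\lceil 1/(4\epsilon)\rceil$,
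\[
\log\TER(p)\le\log\TER(q)+\el+4\epsilon\log|\V|.
\]
\end{theorem}

Appendix~\ref{app:ter} contains the proof. The last display is the conclusion of Theorem~4.2 of Feng et al., for the same sampler and under the same assumption. Their step budget is met, since $\lceil1/(4\epsilon)\rceil\le1/\epsilon\le(n-1)/\epsilon^n$ for $n\ge2$ and $\epsilon\le1$. In the degenerate cases $\epsilon>1$ and $n=1$, a single step suffices. Their lower bound on $L$ is not needed.

\subsection{MDMs Need Linearly Many Steps for Low SER}

With enough steps, the same argument also controls SER. We take the schedule to be continuous here, as Feng et al.\ do in their proof.

\begin{theorem}[Low SER with Enough Steps]\label{thm:pos}
Let $q$ be any distribution on $\V^L$, for example an HMM, and let Assumption~\ref{ass} hold with $\el<\delta/L$. For every continuous schedule, $\SER(p)\le\delta$ for all sufficiently large $N$. For the linear schedule, $N\ge L\log|\V|/(\delta-L\el)$ suffices.
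\end{theorem}

The proof is in Appendix~\ref{app:pos}. The next theorem shows that linear growth in $L$ cannot be avoided.

\begin{theorem}[SER Lower Bound]\label{thm:neg}
There is a bigram language $q$ over $16$ symbols, which is in particular an HMM, with the following property. For every schedule, all $L$ and $N$, and every reverse model satisfying Assumption~\ref{ass} with $\el<1/128$,
\[
\SER(p)\ge1-\exp\Bigl(-\frac{13\lfloor L/2\rfloor}{16N}\Bigr).
\]
In particular, $\SER(p)>1/2$ whenever $N\le L/2$.
\end{theorem}

The proof is in Appendix~\ref{app:neg}. This gives Theorem~4.4 of Feng et al.\ with the constant $C=1/2$.

\textbf{Sharpness of Theorem~\ref{thm:ter}.}
For this language and $L\ge2$, Theorem~\ref{thm:neg} and Lemma~\ref{lem:ser} give
\[
\log\TER(p)-\log\TER(q)=\frac{\KL(q\|p)}{L}\ge\frac{13\lfloor L/2\rfloor}{16NL}\ge\frac1{4N}.
\]
This holds for every schedule, even with an exact reverse model. The rate $1/N$ in \eqref{eq:main} is therefore optimal already for bigrams.

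\section{Conclusion and Limitations}

The TER theorem for MDMs follows from Jensen's inequality, a one-step shift and the chain rule, with no use of $n$-gram structure. The argument gives only an upper bound, so it does not replace the exact formulas of Section~\ref{sec:related} when one wants the best schedule for a given language. It also needs each reveal time to ignore token values and to remain random given the other reveal times. Samplers with confidence-based selection or prescribed batch sizes fall outside it, as they fall outside the original theorem.

\appendix

\section{Auxiliary Lemmas}

Besides Jensen's inequality, we quote only the following textbook facts \citep{cover}. The second is used only for Theorem~\ref{thm:neg}.

\begin{lemma}[Basic Properties of Entropy]
If $A\subseteq B$, then $0\le H(X_i\mid X_B)\le H(X_i\mid X_A)\le\log|\V|$. If $P_i$ is the set of positions preceding $i$ in some fixed ordering, then $H(X)=\sum_iH(X_i\mid X_{P_i})$.
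\end{lemma}

\begin{lemma}[Pinsker's Inequality]
For distributions $\mu,\nu$ and any event $E$, we have $|\mu(E)-\nu(E)|\le\sqrt{\KL(\mu\|\nu)/2}$.
\end{lemma}

\section{Proof for Theorem~\ref{thm:ter}}\label{app:ter}

The three steps below are the three inequalities displayed in the introduction.

\begin{proof}
For each fixed value of $T$, put
\[
h_i(k)=H\bigl(X_i\mid X_{S_i(k)}\bigr)\in[0,\log|\V|],\qquad k=0,\dots,N.
\]
Since $S_i(k)=\{j\ne i:T_j\le k\}$, the function $h_i$ does not depend on $T_i$.

\textbf{Step 1: Jensen.}
Apply Jensen's inequality to \eqref{eq:output}. The expected log-loss of each prediction is a conditional entropy plus an average of the divergences in Assumption~\ref{ass}. Hence
\begin{equation}\label{eq:one}
\E[-\log p(X)]
\le\E_T\sum_i\E_X\bigl[-\log p_\theta(X_i\mid X_{S_i(T_i-1)})\bigr]
\le\E_T\sum_i h_i(T_i-1)+L\el .
\end{equation}

\textbf{Step 2: Shift.}
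Fix all reveal times except $T_i$, which fixes $h_i$. Then $T_i-1$ is uniform on $\{0,\dots,N-1\}$ and $T_i$ is uniform on $\{1,\dots,N\}$, so
\begin{equation}\label{eq:two}
\E_{T_i}\bigl[h_i(T_i-1)-h_i(T_i)\bigr]=\frac{h_i(0)-h_i(N)}{N}\le\frac{\log|\V|}{N}.
\end{equation}

\textbf{Step 3: Chain rule.}
Fix $T$ and order the positions by reveal time, breaking ties by index. The set $P_i$ of predecessors of $i$ is contained in $S_i(T_i)$, so
\begin{equation}\label{eq:three}
\sum_i h_i(T_i)\le\sum_iH(X_i\mid X_{P_i})=H(X).
\end{equation}

Together these give $\E[-\log p(X)]\le H(X)+L\el+\frac LN\log|\V|$. Dividing by $L$ proves \eqref{eq:main}.
\end{proof}

For a $1$-gram language the tokens are independent and each $h_i$ is constant. The left side of \eqref{eq:two} is then zero, which is why one step suffices in that case.

\section{Proof for Theorem~\ref{thm:pos} and Theorem~\ref{thm:neg}}

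\subsection{Proof for Theorem~\ref{thm:pos}}\label{app:pos}

We first adapt Step 2 to an arbitrary schedule.

\begin{lemma}[KL Bound for Any Schedule]\label{lem:general}
Let $\Delta=\max_kw_k$ and $X_{-i}=(X_j)_{j\ne i}$. Under Assumption~\ref{ass},
\[
\KL(q\|p)\le L\el+\Delta\sum_iI(X_i;X_{-i})\le L\el+\Delta L\log|\V|.
\]
\end{lemma}

\begin{proof}
Inequalities \eqref{eq:one} and \eqref{eq:three} hold for every schedule. The sets $S_i(k)$ increase with $k$, so $h_i$ is nonincreasing, and we can replace \eqref{eq:two} by
\[
\sum_{k=1}^Nw_k\bigl(h_i(k-1)-h_i(k)\bigr)\le\Delta\bigl(h_i(0)-h_i(N)\bigr)=\Delta\,I(X_i;X_{-i}).
\]
Conclude using $\KL(q\|p)=\E[-\log p(X)]-H(X)$.
\end{proof}

This proof uses the distribution of $T$ only through the bound $\Pr(T_i=k\mid T_j:j\ne i)\le\Delta$. It therefore also covers a different schedule at each position, provided the learning bound holds for the contexts that then occur.

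\begin{lemma}[KL Divergence Controls SER]\label{lem:ser}
$\SER(p)\le-\log(1-\SER(p))\le\KL(q\|p)$.
\end{lemma}

\begin{proof}
The first inequality is $s\le-\log(1-s)$ for $s\in[0,1]$. For the second, Jensen's inequality gives
\[
-\KL(q\|p)=\E\log\frac{p(X)}{q(X)}\le\log\sum_{x:\,q(x)>0}p(x)=\log(1-\SER(p)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The two lemmas give $\SER(p)\le L\el+\Delta L\log|\V|$, and $L\el<\delta$. A continuous schedule is uniformly continuous, so $\Delta\to0$ as $N\to\infty$. For the linear schedule, $\Delta=1/N$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:neg}}\label{app:neg}

The idea is that of \citet{feng}: take many independent blocks, each of which is likely to be spoiled when two of its tokens are revealed together. They use blocks of five tokens that share bits pairwise. Copied pairs are enough. (A single correlated pair is also the basic example in \citet{amin}.)

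\begin{example}[Copied Pairs]
Let $\V=\{1,\dots,8\}\cup\{1',\dots,8'\}$. Draw $z_1,z_2,\dots$ independently and uniformly from $\{1,\dots,8\}$, and let $q$ be the distribution of the first $L$ tokens of
\[
z_1,\ z_1',\ z_2,\ z_2',\ \dots
\]
An unprimed symbol is followed by its primed copy, and a primed symbol by a uniform unprimed one. So $q$ is a bigram language, and it is an HMM in which each state emits itself.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Fix $T$. Call the pair $(2m-1,2m)$ \emph{tied} if $T_{2m-1}=T_{2m}$, and let $K$ be the number of tied pairs. Call a partial output $x_S$ \emph{valid} if $q(x_S)>0$. The final output is valid only if all the partial outputs are.

Condition on any valid partial output before step $k$, and consider a pair tied at step $k$. Both of its tokens are still masked, so the true conditional distribution of the first is uniform on eight symbols. By Assumption~\ref{ass} and Pinsker's inequality, the model gives each value of this token probability at most $\frac18+\sqrt{1/256}=\frac3{16}$. The second token is drawn independently and is compatible with at most one value of the first. The pair is therefore correct with probability at most $3/16$.

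All draws within a step are conditionally independent. Multiplying over the pairs tied at a step, and then over the steps, gives
\[
\Pr(\text{output is valid}\mid T)\le(3/16)^K.
\]
The $\lfloor L/2\rfloor$ pairs are tied independently, each with probability $c=\sum_kw_k^2\ge1/N$. Averaging over $T$,
\[
1-\SER(p)\le\Bigl(1-\frac{13c}{16}\Bigr)^{\lfloor L/2\rfloor}\le\exp\Bigl(-\frac{13\lfloor L/2\rfloor}{16N}\Bigr).
\]
If $N\le L/2$, then $N\le\lfloor L/2\rfloor$, and the right side is at most $e^{-13/16}<1/2$.
\end{proof}

\end{document}
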